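\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\def\S{\mathcal{S}}
\def\LP{\mathrm{LP}}

\begin{document}
\title{A Simple Proof of the Cutting Plane Characterization of LP-Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Simple Proof for LP-Consistency}
\institute{}
\maketitle

\begin{abstract}
LP-consistency is the property that allows the linear programming (LP)
relaxation of a 0--1 problem to detect every dead end in a branching search.
Davarnia and Hooker proved that the relaxation excludes a partial assignment
exactly when a clausal Chv\'atal-Gomory cut excludes it, and hence that
LP-consistency holds exactly when every implied clause is such a cut. We give
a short proof that uses no separation argument, LP duality, or feasibility
assumption. It writes down the multipliers of the cut: complete the partial
assignment so as to minimize the squared violation of the constraints, weight
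each constraint by its violation, scale down, and round up. We also verify
directly that lift-and-project achieves sequential LP $k$-consistency.
\end{abstract}

\section{Introduction}

Consistency is the means by which constraint programming recognizes, early in
a search, that a partial assignment leads to no solution. Davarnia and Hooker
\cite{DH18} brought the idea to 0--1 programming by letting the linear
programming (LP) relaxation do the recognizing. The resulting theory of
{\em LP-consistency} is developed further in \cite{DRH23}.

The main theorem of \cite{DH18}, stated there as Proposition~9 and Corollary~1,
characterizes LP-consistency in terms of Chv\'atal-Gomory (C-G) cuts
\cite{Chv73}. Its substance is an existence claim. Whenever the LP relaxation
excludes a 0--1 partial assignment, there are nonnegative multipliers for the
constraints that yield, after rounding, a clause that excludes it. Our purpose
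is to obtain these multipliers in a simpler way.

The proof in \cite{DH18} separates a face of the unit cube from the LP
polytope and then relies on LP duality to express the separating inequality as
a combination of constraints. Because the right-hand side may be too large, it
bounds this number by assuming feasibility and deletes a suitable number of
literals. An absorption argument later restores the missing literals. The
shortest related argument we know appears in Benchetrit et al.\
\cite[proof of Lemma~10]{BFHW18}. They observe that if a polytope in the cube
misses a face, the corresponding sum of literals is at least some
$\varepsilon>0$ on the polytope. This settles the matter at once if cuts are
defined by rounding arbitrary valid inequalities. It supplies no multipliers,
however, and to reach the theorem in the form proved in \cite{DH18} one must
again invoke duality or Farkas' lemma.

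The appeal to duality carries much of the weight in both arguments. Indeed,
for the empty assignment the theorem {\em is} Farkas' lemma for systems that
contain the bounds $0\leq x_j\leq 1$. The proof given here is shorter than the
one in \cite{DH18}, even though it leaves nothing to that lemma. It needs only
the facts that a continuous function tending to infinity has a minimizer, and
that partial derivatives vanish at a minimizer.

The two devices we combine are known. Least squares solutions of linear
inequalities go back at least to Han \cite{Han80}, and least squares arguments
are used to prove theorems of the alternative by Dax \cite{Dax97} and by
Contesse, Hiriart-Urruty and Penot \cite{CHP17}. Scaling down an inequality
and rounding up its coefficients is the division rule of pseudo-Boolean
solving; see Mexi et al.\ \cite{MBGN23}. In addition, conflict analysis
routinely explains an infeasible LP by a single combined constraint, obtained
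from Farkas' lemma \cite{WBH16}. Our contribution is to note that least
squares over the unassigned variables, followed by one division, proves the
entire theorem.

We first recall the definitions and then prove the characterization. After
this we treat the other principal result of \cite{DH18}, which concerns
lift-and-project, and show that it can be proved without the convex hull
theorem cited there.

\section{LP-Consistency and Clauses}

Let $\S=\{Ax\geq b,\; x\in\{0,1\}^n\}$ be a 0--1 constraint set, feasible or
not, with real data. As in \cite{DH18}, the bounds $x_j\geq 0$ and
$-x_j\geq -1$ are among the rows $A_ix\geq b_i$. The LP relaxation $\S_{\LP}$
is the system $Ax\geq b$. A {\em partial assignment} $x_J=v_J$ gives a value
$v_j\in\{0,1\}$ to $x_j$ for each $j$ in a possibly empty set
$J\subseteq\{1,\ldots,n\}$. It is {\em consistent with} a constraint set if it
extends to a solution of that set.

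\begin{definition}
The set $\S$ is {\em LP-consistent} if every partial assignment that is
inconsistent with $\S$ is also inconsistent with $\S_{\LP}$.
\end{definition}

Given $x_J=v_J$, define for $j\in J$ the {\em literal} $\ell_j=x_j$ if
$v_j=0$, and $\ell_j=1-x_j$ if $v_j=1$. Thus $\ell_j=\pm(x_j-v_j)$, and
$\ell_j\geq 0$ is one of the bounds. The {\em nogood} of the assignment is
\[
\sum_{j\in J}\ell_j\geq 1 .
\]
A 0--1 point violates the nogood exactly when it extends $x_J=v_J$. The
{\em clausal inequalities} are precisely the nogoods of partial assignments,
including the empty clause $0\geq 1$. A partial assignment {\em violates} a
clausal inequality when it fixes all the literals of that inequality to zero.

\begin{definition}
A {\em surrogate} of $\S_{\LP}$ is an inequality $uAx\geq ub$ with $u\geq 0$.
If $uA$ is integral, then $uAx\geq\lceil ub\rceil$ is a {\em C-G cut} for
$\S_{\LP}$.
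\end{definition}

Moving an integer from one side to the other has no effect on rounding. So a
clausal inequality $\sum_{j\in J}\ell_j\geq 1$ is a C-G cut exactly when
$\sum_{j\in J}\ell_j\geq\pi$ is a surrogate for some $\pi\in(0,1]$.

\section{Characterizing LP-Consistency by Least Squares}

The equivalence of (a) and (c) below is Proposition~9 of \cite{DH18}.
Statement (b) adds that the cut can always be taken to be the nogood itself.

\begin{proposition}\label{prop:main}
For any 0--1 constraint set $\S$ and partial assignment $x_J=v_J$, the
following are equivalent:
\begin{enumerate}
\item[(a)] the assignment is inconsistent with $\S_{\LP}$;
\item[(b)] its nogood is a C-G cut for $\S_{\LP}$;
\item[(c)] it violates some clausal C-G cut for $\S_{\LP}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose (a) holds. Among all $x\in\mathbb{R}^n$ with $x_J=v_J$, let $z$
minimize
\[
V(x)=\sum_i \max\{0,\,b_i-A_ix\}^2 .
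\]
A minimizer exists because $V$ is differentiable and, owing to the bounds,
tends to infinity with $\|x\|$. Weight each row by its violation
$u_i=\max\{0,\,b_i-A_iz\}$. Then
\[
(uA)_j=-\frac12\,\frac{\partial V}{\partial x_j}(z)=0
\;\;\mbox{for } j\notin J,
\qquad
u(b-Az)=V(z)>0 ,
\]
where the inequality is due to (a). So the surrogate $uAx\geq ub$ involves
only $x_J$ and falls short by $V(z)$ when $x_J=v_J$. It therefore reads
\[
\sum_{j\in J}\alpha_j\ell_j\geq V(z)
\]
for some real numbers $\alpha_j$. Multiply it by an $\varepsilon>0$ so small
that $\varepsilon V(z)$ and all $\varepsilon\alpha_j$ are at most 1, and add
each bound $\ell_j\geq 0$ with multiplier $1-\varepsilon\alpha_j$. The result
is the surrogate $\sum_{j\in J}\ell_j\geq\varepsilon V(z)$, which rounds to
the nogood. This proves (b).

Next, (b) implies (c) because an assignment violates its own nogood. Finally,
suppose (c) holds. The violated cut comes from a surrogate that requires the
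sum of its literals to be positive. This sum is zero whenever $x_J=v_J$, so no
such $x$ satisfies $Ax\geq b$, and (a) follows. \qed
\end{proof}

No special treatment is needed when $J$ is empty, when $J$ contains every
index, or when $\S_{\LP}$ is infeasible. Corollary~1 of \cite{DH18} is now a
restatement of the definition of LP-consistency.

\begin{corollary}
LP-consistency holds for a 0--1 constraint set $\S$ if and only if every
clausal inequality that $\S$ implies is a C-G cut for $\S_{\LP}$.
\end{corollary}

\begin{proof}
A partial assignment is inconsistent with $\S$ exactly when $\S$ implies its
nogood. By Proposition~\ref{prop:main}, it is inconsistent with $\S_{\LP}$
exactly when its nogood is a C-G cut. The claim follows because the nogoods
are the clausal inequalities. \qed
\end{proof}

\begin{example}
Take the constraints of Example~1 in \cite{DH18},
\[
x_1+x_2+x_4\geq 1,\qquad x_1-x_2+x_3\geq 0,\qquad x_1-x_4\geq 0,
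\]
and the partial assignment $(x_1,x_3)=(0,0)$. The squared violation is least
at $z=(0,\frac13,0,\frac13)$, where the bounds hold and each of the three
constraints is violated by $\frac13$. These weights give the surrogate
$x_1+\frac13x_3\geq\frac13$. We may take $\varepsilon=1$ and add
$\frac23x_3\geq 0$ to obtain $x_1+x_3\geq\frac13$, which rounds to the nogood
$x_1+x_3\geq 1$.
\end{example}

\section{Achieving Sequential LP $k$-Consistency}

A weaker form of LP-consistency is introduced in \cite{DH18} for the branching
order $x_1,\ldots,x_n$. Write $J_k=\{1,\ldots,k\}$.

\begin{definition}
The set $\S$ is {\em sequentially LP $k$-consistent} if every 0--1 assignment
to $x_{J_{k-1}}$ that is consistent with $\S_{\LP}$ extends to a 0--1
assignment to $x_{J_k}$ that is consistent with $\S_{\LP}$.
\end{definition}

The lift-and-project step multiplies $Ax\geq b$ by $x_k$ and by $1-x_k$, and
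then substitutes a continuous variable $y_j$ for $x_jx_k$, with $x_k^2$
identified with $x_k$. This yields
\begin{equation}\label{eq:lift}
Ay\geq x_kb,\qquad A(x-y)\geq(1-x_k)b,\qquad y_k=x_k .
\end{equation}
The next result is Proposition~11 of \cite{DH18}, where it is deduced from a
convex hull theorem of Balas \cite{Bal85}. All that is needed from that theory
is the familiar idea of dividing $y$ by $x_k$ \cite{BCC93}.

\begin{proposition}
Let $\S'$ be obtained by adding to $\S$ either the system (\ref{eq:lift}) or
its projection onto $x_{J_{k-1}}$. Then $\S'$ is sequentially LP
$k$-consistent.
\end{proposition}

\begin{proof}
A 0--1 assignment to $x_{J_{k-1}}$ that is consistent with $\S'_{\LP}$ extends
to a solution $(x,y)$ of (\ref{eq:lift}). It is enough to find $w$ with
$Aw\geq b$, $w_k\in\{0,1\}$, and $w_j=x_j$ for $j<k$. For then $(w,w_kw)$
solves (\ref{eq:lift}), so that $w_{J_k}$ is consistent with $\S'_{\LP}$.

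Adding the two inequality systems in (\ref{eq:lift}) gives $Ax\geq b$. If
$x_k=0$, we can therefore take $w=x$. Otherwise $x_k>0$, and $w=y/x_k$
satisfies $Aw\geq b$ and $w_k=1$. The rows of (\ref{eq:lift}) that come from
the bounds are
\[
0\leq y_j\leq x_k,\qquad 0\leq x_j-y_j\leq 1-x_k .
\]
They force $y_j=0$ when $x_j=0$, and $y_j=x_k$ when $x_j=1$. Hence $w_j=x_j$
for $j<k$. \qed
\end{proof}

\section{Conclusion}

We proved the cutting plane characterization of LP-consistency from first
principles, for feasible and infeasible constraint sets alike. The violations
at a least squares completion combine the constraints into one inequality in
the assigned variables, and a single division turns this inequality into the
nogood. The lift-and-project result likewise reduces to a direct calculation.

The coefficients $\alpha_j$ contain some information that the proof does not
use. Any literal with $\alpha_j\leq 0$ can be dropped from the cut by giving
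its bound the multiplier $-\varepsilon\alpha_j$ instead. A possible topic for
further research is how the length of the resulting clauses compares with that
of the clauses obtained from LP dual solutions in conflict analysis.

\end{document}
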